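# Approximating Equivariant Maps with Narrow Geometric Vector Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric vector perceptron (GVP) with $\nu$ input vectors and $\mu$ output vectors works with $\max(\nu,\mu)$ vector channels, but its approximation theorems use more. We ask whether depth can replace the missing channels. For $\mu\le\nu$, we show that uniform approximation of $O(3)$-equivariant maps requires exactly $\nu+\mu$ channels. The original GVP attains this number without scalar features or biases, and no amount of scalar computation with nonnegative vector gates can lower it. For $\nu\ge3$, the default width is uniformly universal if and only if $\mu\ge3\nu$. For approximation in probability, the default width suffices whenever $\nu\ge4$. Finally, invertible GVP stacks are universal equivariant normalizing flows exactly when they act on at least four vectors.

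## 1 Introduction

Neural networks for molecular structure often attach a short list of 3D vectors to each atom or residue, and update the list in a way that commutes with rotations and reflections. One widely used update is the *geometric vector perceptron* of Jing et al. (2021a). It mixes the vectors linearly and then rescales each by a function of its length.

The definition of the GVP includes a sizing rule: a layer from $\nu$ vectors to $\mu$ vectors has $h=\max(\nu,\mu)$ intermediate channels. The proof of its approximation theorem instead uses $4\nu-6$ channels, as does the later theorem for gated GVPs (Jing et al., 2021b). In practice, however, GVPs are composed in sequences. Can a long enough sequence approximate every equivariant map without exceeding the default width? If not, how many channels does it need?

The answer depends on two properties of the layer. First, a GVP stack can compute *in place*: it can add to any channel an arbitrary equivariant function of the others, with no workspace. Second, up to an arbitrarily small perturbation, it *conserves rank*: vectors that span space never become coplanar. The second property survives when the rescaling is controlled by an arbitrarily powerful scalar network.

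Here, we turn these properties into upper and lower bounds that coincide for all $\mu\le\nu$ and all $\mu\ge3\nu$. A stack from 16 vectors to 16 vectors, the size used by Jing et al., needs exactly 32 channels for uniform universality. It needs only 16 if it may fail on a set of small probability.

## 2 Related Work

The closest results concern equivariant approximation, narrow networks, and equivariant flows. We are not aware of an earlier determination of the minimum width of a rotation-equivariant architecture.

**Equivariant approximation.** Villar et al. (2021) express equivariant maps as combinations of the input vectors with invariant coefficients. Jing et al. (2021b) give an equivariant approximation theorem for a wide, gated GVP on inputs whose first three vectors are independent. Our upper bounds need neither gates nor independence. Lin et al. (2026) study when equivariant maps enlarge the symmetry group of their input, which in our setting means losing rank. They show that generic maps avoid this when there are enough channels, and use Borsuk–Ulam to show that it can be unavoidable otherwise. In our problem, rank-preserving maps exist at every admissible width, and the issue is whether their projections are dense.

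**Narrow networks.** ReLU networks from $\mathbb R^n$ to $\mathbb R^m$ are uniformly universal at width $n+m$, and this is sharp for $m=1$ (Hanin & Sellke, 2017). Hwang (2023) relates minimum width to approximation by embeddings. Chu & Weinkove (2026) use zeros of odd maps to prove that $n+m$ is sharp when $m\le n$ and $n\in\{2,3,4,7,8\}$. These lower bounds do not transfer to our setting, and gated GVPs lack the injectivity on which the latter two rely. Our formula holds for every $\nu$.

We borrow several ideas from this literature:

- perturbing the layers to be invertible (Johnson, 2019);
- treating channels as registers (Kidger & Lyons, 2020);
- splitting a deformation into one-coordinate moves (Teshima et al., 2020);
- quantizing before interpolating (Park et al., 2021);
- collapsing balls with a radial threshold (Ganev et al., 2021).

The networks in these works have biases, which equivariance forbids on vector channels.

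**Equivariant flows.** Existing constructions use differential equations (Köhler et al., 2020), residual maps (Bose et al., 2021), or auxiliary variables (Midgley et al., 2023). The flows considered here have finitely many layers, no auxiliary variables, and an explicit Jacobian determinant. They are not permutation-equivariant.

## 3 Methods

### 3.1 Stacks of Geometric Vector Perceptrons

Let $X_\nu=\mathbb R^{\nu\times3}$, with the Frobenius norm $\|\cdot\|$. An element $V$ has rows $v_1,\dots,v_\nu$ and Gram matrix $G=VV^T$. A map is *equivariant* if $F(VU)=F(V)U$ for all $U\in O(3)$.

We use the vector nonlinearity $\rho(v)=\sigma(|v|)v$, applied row-wise, where $\sigma(r)=1/(1+e^{-r})$. A **stack** is a map

$$N=W_L\circ\rho\circ W_{L-1}\circ\cdots\circ\rho\circ W_0,$$

where the matrices $W_\ell$ act on the left. This is the vector pathway of a sequence of original GVPs, with a linear last layer. Its **width** is the largest number of channels at any stage, including input and output.

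A **gated stack** is any map

$$N(V)=W_LD_L(V)W_{L-1}\cdots D_1(V)W_0V,$$

where each $D_\ell(V)$ is diagonal, with entries that are continuous, invariant, nonnegative functions of the input. Every stack is a gated stack. So is every sequence of the sigmoid-gated GVPs of Jing et al. (2021b), however many scalar channels it has. We prove upper bounds for stacks and lower bounds for gated stacks.

### 3.2 Computing in Place

Fix a width $w$. A map on a compact set is **reachable** if it is a uniform limit of stacks of width at most $w$. A map on the whole space is reachable if it is so on every compact set.

**Lemma 1.** *For every continuous equivariant $g:X_{w-1}\to X_1$, the shear $(X,y)\mapsto(X,\,y+g(X))$ is reachable at width $w$.*

The difficulty is that every channel is already occupied. Algorithm 1 resolves this by letting one channel hold two values at different scales.

> **Algorithm 1: In-place update**
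>
> **Input:** channels $(X,y)$, a reachable shear by $g$, and a small $\epsilon>0$.
>
> **Output:** approximately $(X,\,y+|g(X)|\,g(X))$.
>
> 1. $y\leftarrow\epsilon y+g(X)$
> 2. $y\leftarrow\epsilon^{-1}\rho(2\epsilon y)$
> 3. $y\leftarrow(y-g(X))/\epsilon$

### 3.3 Conservation of Rank

**Lemma 2.** *Let $N:X_\nu\to X_\mu$ be a gated stack of width at most $w$. On any compact set, $N$ is a uniform limit of the first $\mu$ rows of maps $E(V)=A(V)V$, where $A(V)\in\mathbb R^{w\times\nu}$ is continuous, invariant, and injective for every $V$.*

Thus, if some input vector has a nonzero component along an axis, so does some row of $E(V)$. Where the target has no such component, the spare channels must carry it. Both lemmas are proved in Appendix A.

## 4 Approximation Criteria and Targets

**Uniform approximation.** Let $w(\nu,\mu)$ be the least width at which stacks approximate every continuous equivariant map $X_\nu\to X_\mu$ uniformly on compact sets. Let $w_{\rm gate}(\nu,\mu)$ be the same quantity for gated stacks.

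Our main hard target is cubic. View the inputs as the bonds of a chain, and record their lengths and consecutive angles through the $2\nu-1$ invariants

$$t_{2i-1}(V)=|v_i|^2-5,\qquad t_{2i}(V)=\langle v_i,v_{i+1}\rangle. \tag{1}$$

For $\mu\le\nu$, the target has rows

$$F_j(V)=\sum_{i=1}^\nu t_{i+j-1}(V)\,v_i,\qquad j=1,\dots,\mu. \tag{2}$$

**Approximation in probability.** Let $\mathbb P$ be a distribution on $X_\nu$ with a density. A class is *universal in probability* if, for every continuous equivariant $F$ and every $\epsilon>0$, it contains a map $N$ with $\mathbb P(\|N-F\|>\epsilon)<\epsilon$.

**Approximation in distribution.** A *GVP flow* is a stack whose matrices are all invertible and of size $\nu\times\nu$. It is an equivariant $C^1$ diffeomorphism. Its Jacobian determinant is the product of $(\det W_\ell)^3$ for each matrix and

$$\sigma(r)^2\big(\sigma(r)+r\sigma'(r)\big) \tag{3}$$

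for each vector of length $r$ entering a nonlinearity. We call GVP flows *universal* if their pushforwards of the standard Gaussian are weakly dense in the $O(3)$-invariant distributions on $X_\nu$.

## 5 Results

**Uniform approximation.** Our main result bounds the minimum width with and without gates.

**Theorem 1.** *For all $\nu,\mu\ge1$,*

$$\min\Big\{\nu+\mu,\Big\lfloor\frac{3\nu+\mu}2\Big\rfloor\Big\}\le w_{\rm gate}(\nu,\mu)\le w(\nu,\mu)\le\min\{\nu+\mu,\ \max(3\nu,\mu)\}.$$

*In particular, both widths equal $\nu+\mu$ when $\mu\le\nu$, and the target (2) already requires this width.*

The next result decides when the sizing rule of the GVP is sufficient.

**Theorem 2.** *Let $\nu\ge3$. Stacks of width $\max(\nu,\mu)$ are uniformly universal if and only if $\mu\ge3\nu$. The same holds for gated stacks.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

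**Probability and distribution.** Once small sets of inputs may be ignored, the threshold is four vectors. Three of them can then serve as a frame in which the fourth is manipulated.

**Theorem 3.** *Let $\mathbb P$ have a density. If $\nu\ge4$, stacks of width $\max(\nu,\mu)$ are universal in probability. If $\mu=\nu\le3$, even gated stacks of that width are not.*

**Theorem 4.** *GVP flows on $X_\nu$ are universal if and only if $\nu\ge4$.*

The obstruction in Theorem 4 is a second constraint on the layer: for $\nu\le3$, there is a volume on $X_\nu$ that no GVP flow can decrease. The proofs are in Appendix D.

*Table 1: Uniform universality can require twice the default width. Every entry is exact, with or without gates. The first two rows have the sizes of the feed-forward and message functions of Jing et al. (2021a).*

| $\nu\to\mu$ | Default width | Minimum, uniform | Minimum, in probability |
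|---|---|---|---|
| $16\to16$ | 16 | 32 | 16 |
| $17\to16$ | 17 | 33 | 17 |
| $16\to47$ | 47 | 48 | 47 |
| $16\to48$ | 48 | 48 | 48 |

**Ablation studies.** Two hypotheses of the lower bound matter. The first is the sign of the gates. With signed gates, every map $\sum_i a_i(G)v_i$ has width $\nu$, so width $\nu$ would suffice for $\mu=1$. The second is the absence of uncounted skip connections. A residual connection carries $\nu$ further channels, so our lower bounds apply to the GVP sequences inside a graph network and not to the residual network as a whole.

## 6 Conclusion

In this work, we determined when the default width of the geometric vector perceptron is uniformly universal for $\nu\ge3$. We also found the exact minimum width whenever $\mu\le\nu$ or $\mu\ge3\nu$. In both ranges, scalar features and nonnegative gates do not save a single vector channel.

We have not determined the exact width throughout $\nu<\mu<3\nu$. There our bounds differ by a factor of at most $6/5$, up to rounding, and the lower bound is not always sharp (Appendix B.1). Our constructions also give no useful bounds on depth or weight size. These questions, and the minimum width with signed gates, remain for further work.

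## A Properties of GVP Stacks

### A.1 Preliminaries

We use two standard facts.

**(F1)** A continuous equivariant map on a compact invariant set extends to a continuous equivariant map on the whole space. On that set it is a uniform limit of maps $V\mapsto A(G)V$ with $A$ polynomial. This follows from the Tietze and Weierstrass theorems, averaging over $O(3)$, and the first fundamental theorem of invariant theory (see Villar et al., 2021).

**(F2)** Semialgebraic maps do not increase dimension, and the dimension of the domain is at most that of the image plus the largest fibre dimension (Bochnak et al., 1998). The Gram matrices of rank $r\le\min(3,\nu)$ form a set of dimension $r\nu-\binom r2$. In particular, the set of all Gram matrices has dimension at most $3\nu-2$.

Uniform limits of reachable maps are reachable. So are compositions: if $E$ is reachable on $K$ and $\Phi$ is reachable on $E(K)$, first approximate $\Phi$ by a stack, and then use the continuity of that stack to approximate $E$.

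Put $\psi_\lambda(v)=\lambda^{-1}\rho(\lambda v)=\sigma(\lambda|v|)v$ for $\lambda>0$. As $\lambda\to0$, the map $2\psi_\lambda$ tends to the identity locally uniformly. Different rows may use different $\lambda$. We can therefore apply $\psi_\lambda$, or any reachable map, to some rows while leaving the others unchanged.

### A.2 Shears

*Proof of Lemma 1.* Let $\mathcal M$ be the set of continuous equivariant $g$ whose shears are reachable. We show that $\mathcal M$ contains all equivariant polynomials.

The set $\mathcal M$ is closed under locally uniform limits and contains the rows of $X$. It is a vector space, because shears can be composed and can be conjugated by a scaling of $y$.

Let $g\in\mathcal M$. Since $\epsilon^{-1}\rho(2\epsilon y)=(1+\tanh(\epsilon|y|))y$, Algorithm 1 returns

$$y+\epsilon^{-1}\tanh(\epsilon|g+\epsilon y|)\,(g+\epsilon y).$$

This tends to $y+|g|g$ locally uniformly, so $|g|g\in\mathcal M$.

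Now let $g,h\in\mathcal M$, and let $\Pi$ be the pointwise orthogonal projection onto the span of $g$. The map $v\mapsto|v|v$ is $C^1$, so its difference quotients converge locally uniformly. Differentiating at $g$ in the direction $h$ gives

$$Th:=|g|(I+\Pi)h\in\mathcal M,\qquad\text{and hence}\qquad T^2h=|g|^2(I+3\Pi)h\in\mathcal M.$$

Taking $h=g$ shows that $|g|^2g\in\mathcal M$ for all $g\in\mathcal M$. Differentiating this map gives $|g|^2(I+2\Pi)h\in\mathcal M$. Therefore

$$|g|^2h=3|g|^2(I+2\Pi)h-2T^2h\in\mathcal M.$$

By polarization, $\langle g,g'\rangle h\in\mathcal M$ whenever $g,g',h\in\mathcal M$. So $\mathcal M$ is closed under multiplication by the entries of $XX^T$, and (F1) finishes the proof. ∎

### A.3 Rank

*Proof of Lemma 2.* Pad the input with zero rows, and pad every $W_\ell$ and $D_\ell(V)$ with zeros to size $w\times w$. Add $\delta I$ to each matrix, keeping the functions $D_\ell$ otherwise fixed. For small $\delta>0$, every $W_\ell+\delta I$ is invertible. Every $D_\ell(V)+\delta I$ is invertible because the gates are nonnegative. Take $A(V)$ to be the first $\nu$ columns of the product, and let $\delta\to0$. ∎

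## B Lower Bounds

### B.1 The Cubic Targets

A bilinear map $\beta$ is *nonsingular* if $\beta(p,u)\ne0$ whenever $p\ne0$ and $u\ne0$.

**Proposition 1.** *Let $1\le k\le\nu$ and $m\ge1$, and suppose there is a nonsingular bilinear map $\beta:\mathbb R^k\times\mathbb R^m\to\mathbb R^{2\nu-1}$. Then, for $\mu=m+\nu-k$, we have $w_{\rm gate}(\nu,\mu)\ge\mu+k$.*

*Proof.* We build a family of inputs whose first column and whose invariants (1) can be prescribed independently. A narrow approximant then yields an odd map that contradicts the Borsuk–Ulam theorem.

Scale $\beta$ so that $|\beta(p,u)|\le|p||u|$. Let $c\in(0,1]$ be the minimum of $|\beta(p,u)|^2$ over unit vectors. Define the target by

$$F_j(V)=\sum_{i=1}^k\langle t(V),\beta(e_i,e_j)\rangle\,v_i\quad(1\le j\le m),\qquad F_{m+i}(V)=v_{k+i}\quad(1\le i\le\nu-k).$$

*The inputs.* Write $D^n$ for the closed unit ball of $\mathbb R^n$. Let $p\in S^{k-1}$ and $z=(u,q)\in D^\mu$, with $u\in\mathbb R^m$ and $q\in\mathbb R^{\nu-k}$. Put $x=(p,q)\in\mathbb R^\nu$ and $\tau=\beta(p,u)$. All entries of $x$ and $\tau$ lie in $[-1,1]$. Set

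$$\ell_i=\sqrt{5+\tau_{2i-1}-x_i^2},\qquad\theta_1=0,\qquad\theta_{i+1}=\theta_i+\arccos\frac{\tau_{2i}-x_ix_{i+1}}{\ell_i\ell_{i+1}}.$$

Since $\ell_i^2\ge3$, the argument of the arccosine lies in $[-2/3,2/3]$. Let $V(p,z)$ have rows $(x_i,\ell_i\cos\theta_i,\ell_i\sin\theta_i)$. This matrix depends continuously on $(p,z)$, has first column $x\neq0$, and satisfies

$$t(V(p,z))=\tau,\qquad V(-p,-z)=V(p,z)\,\mathrm{diag}(-1,1,1).$$

The first column $f$ of $F(V(p,z))$ therefore satisfies

$$\langle z,f\rangle=|\beta(p,u)|^2+|q|^2\ge c|z|^2. \tag{4}$$

*The odd map.* Suppose a gated stack of width at most $w=\mu+k-1$ has error less than $c$ on the set $\{\max_i|v_i|^2\le6\}$, which contains every $V(p,z)$. By Lemma 2, the same holds for the first $\mu$ rows of some $E(V)=A(V)V$ with $A(V)$ injective. The first column of $E(V(p,z))$ is

$$\phi(p,z)=A(V(p,z))\,x\in\mathbb R^w.$$

It never vanishes, and $\phi(-p,-z)=-\phi(p,z)$ because $A$ is invariant. By (4), $\langle(z,0),\phi(p,z)\rangle>0$ whenever $|z|=1$.

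Extend $\phi$ to $D^k\times S^{\mu-1}$ by

$$\phi(rp,z)=r\phi(p,z)+(1-r)(z,0),\qquad0\le r\le1.$$

The extension is continuous and odd, and its inner product with $(z,0)$ is positive. We have obtained a nowhere vanishing odd map from $\partial(D^k\times D^\mu)\cong S^w$ to $\mathbb R^w$. This contradicts the Borsuk–Ulam theorem. ∎

*Proof of the lower bound in Theorem 1.* For $\mu\ge3\nu-1$, the claimed bound is at most $\mu$ and there is nothing to prove. Otherwise take

$$k=\min\{\nu,\lfloor(3\nu-\mu)/2\rfloor\},\qquad m=\mu-\nu+k.$$

Then $k,m\ge1$ and $k+m-1\le2\nu-1$. Multiplication of real polynomials, a classical example going back to Hopf, is a nonsingular bilinear map $\mathbb R^k\times\mathbb R^m\to\mathbb R^{k+m-1}$. Proposition 1 now gives the bound. When $\mu\le\nu$ we have $k=\nu$, and the target is a constant multiple of (2). ∎

Other bilinear maps can do better. Quaternion multiplication $\mathbb R^3\times\mathbb R^4\to\mathbb R^4$ gives $w_{\rm gate}(3,4)\ge7$, which matches the upper bound in Theorem 1.

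### B.2 The Default Width

The constant $c$ above may be very small when $\nu$ is large. At the default width there is an obstruction whose size does not depend on $\nu$.

**Proposition 2.** *Let $3\le\nu\le\mu\le3\nu-1$. There are a compact invariant set $K$ and a continuous equivariant $F$, with $\|F\|\le\sqrt3$ on $K$, such that every gated stack of width $\mu$ has error at least $1/\sqrt2$ on $K$.*

*Proof.* A $\nu\times3$ matrix has $3\nu-3$ entries on or below its diagonal. Choose $\mu-2$ of them. For $s\in D^{\mu-2}$, obtain $V(s)$ by adding $s$ to those entries of $\begin{bmatrix}2I_3\\0\end{bmatrix}$. The top block of $V(s)$ is triangular with positive diagonal. Hence $V(s)$ has rank 3, and $(s,U)\mapsto V(s)U$ is injective on $D^{\mu-2}\times O(3)$. Let $K$ be its image.

Define $M(s)\in X_\mu$ by $M(s)\xi=(\xi_1,\xi_2,\xi_3s)$. Set $F(V(s)U)=M(s)U$, and extend $F$ by (F1).

If the error were below $1/\sqrt2$, Lemma 2 would give a continuous map $E$ with $\|E-F\|<1/\sqrt2$ on $K$ and with $E(V(s))$ always of rank 3. For $z=(\xi_1,\xi_2,s)\in D^\mu$, put

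$$\phi(z)=E(V(s))\,(\xi_1,\xi_2,1)^T\ne0.$$

Then $|z-\phi(z)|<1$. By Brouwer's theorem, $z\mapsto z-\phi(z)$ has a fixed point. This point is a zero of $\phi$, a contradiction. ∎

## C Upper Bounds

Width $\nu+\mu$ suffices by Lemma 1: append $\mu$ zero rows, add $F_j(V)$ to the $j$th of them, and discard $V$.

For the rest of this appendix, let $w\ge3\nu$. An **embedding** is an injective map $E(V)=A(G)V$ from $X_\nu$ to $X_w$, with $A$ polynomial, whose differential is everywhere injective. We show that embeddings are dense and that each is reachable at width $w$. For $H\in X_\nu$, write $\dot G=HV^T+VH^T$, so that

$$DE(V)H=A(G)H+DA(G)[\dot G]\,V. \tag{5}$$

### C.1 Density of Embeddings

The next lemma is a form of the equivariant Whitney theorem (Wasserman, 1969), with the channel count that we need.

**Lemma 3.** *Let $A_0$ be a polynomial map from symmetric $\nu\times\nu$ matrices to $\mathbb R^{w\times\nu}$. For almost every affine map $B$ between the same spaces, $A=A_0+B$ defines an embedding.*

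*Proof.* Each kind of failure imposes $n$ independent affine equations on $B$, indexed by a semialgebraic set of witnesses. By (F2), it suffices to show that the witnesses have dimension less than $n$.

*Case 1: $E(V)=E(V')$ with $G\ne G'$.* Let $s\in\{1,2,3\}$ be the dimension of the joint row space of $V$ and $V'$. After a common orthogonal transformation, both are supported on their first $s$ columns. Such witnesses have dimension at most $2\nu s$. The values $B(G)$ and $B(G')$ can be prescribed independently, so the equation has rank $ws>2\nu s$.

*Case 2: $DE(V)H=0$ with $\dot G\ne0$.* The values $B(G)$ and $DB[\dot G]$ can be prescribed independently. By (5), the same count applies to the pair $(V,H)$.

*Case 3: either failure, with $G=G'$ or $\dot G=0$ respectively.* Now $A(G)x=0$ for a unit vector $x$ proportional to a nonzero column of $V-V'$ or of $H$. This imposes $w$ independent equations, with witness $(G,x)$.

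If $G$ has rank 3, then $x$ lies in its column space. For $V-V'$ this is immediate. For $H$ it follows from $HV^T=-VH^T$ and the surjectivity of $V^T$. These witnesses have dimension at most $(3\nu-3)+2$. If $G$ has rank at most 2, the witnesses have dimension at most $(2\nu-1)+(\nu-1)$. Both numbers are less than $3\nu\le w$. ∎

### C.2 Redundant Channels

For a unit vector $a\in\mathbb R^w$, let $\pi_a=I-aa^T$. Call $a$ **redundant** for $E$ at $V_0$ if $\pi_aE(V)\ne\pi_aE(V_0)$ for all $V\ne V_0$, and $\pi_aDE(V_0)$ is injective.

**Lemma 4.** *For every embedding $E$ and every $V_0$, almost every unit vector is redundant.*

*Proof.* We show that a nonredundant direction can be recovered from invariant data, of which there is too little to fill the sphere. Write $G_0=V_0V_0^T$, $Y=E(V_0)$, and $\Gamma(G)=A(G)GA(G)^T=E(V)E(V)^T$. Since $\nu<w$, we may restrict to $a$ outside the column space of $A(G_0)$. This space contains the column space of $Y$.

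Suppose first that $\pi_aE(V)=\pi_aY$ for some $V\neq V_0$. Then $E(V)=Y+a\xi^T$ with $0\ne\xi\in\mathbb R^3$, and

$$\Gamma(G)-\Gamma(G_0)=ab^T+ba^T,\qquad b=Y\xi+\tfrac12|\xi|^2a\ne0.$$

Suppose next that $\pi_aDE(V_0)H=0$ for some $H\ne0$. Then $DE(V_0)H=a\xi^T$ with $\xi\ne0$, and

$$D\Gamma(G_0)[\dot G]=ab^T+ba^T,\qquad b=Y\xi.$$

Again $b\ne0$. Otherwise the reflection in $\xi^\perp$ would fix $Y$. By injectivity of $E$ it would fix $V_0$, so $V_0\xi=0$. Multiplying (5) by $\xi$ would then give $|\xi|^2a=A(G_0)H\xi$, contrary to the choice of $a$.

In both cases the left side ranges over a semialgebraic set of dimension at most $3\nu-2$. In the second case this holds because the rank of the differential of $V\mapsto VV^T$ is at most the dimension of its image. A nonzero matrix $ab^T+ba^T$ determines the unit vector $a$ up to four choices, by unique factorization of its quadratic form $2\langle a,z\rangle\langle b,z\rangle$. The remaining nonredundant directions thus form a set of dimension at most $3\nu-2<w-1$. ∎

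### C.3 Reaching an Embedding

**Proposition 3.** *Every embedding $X_\nu\to X_w$ is reachable at width $w$.*

*Proof.* Fix a closed ball $K$ about the origin and an embedding $E$. We first show that every smooth equivariant $E'$ sufficiently close to $E$ in $C^1(K)$ is reachable on $K$ if and only if $E$ is.

Let $a$ be redundant at $V_0\in K$. There are an open neighborhood $O$ of $V_0$ and a constant $c>0$ with

$$\|\pi_a(E(V)-E(V'))\|\ge c\|V-V'\|\qquad(V\in O\cap K,\ V'\in K). \tag{6}$$

Otherwise there would be pairs $V_n\to V_0$ and $V'_n\to V'$ along which the ratio of the two norms tends to zero. If $V'\ne V_0$, this contradicts the first condition of redundancy. If $V'=V_0$, a limit of the normalized differences contradicts the second. By equivariance, we may enlarge $O$ to be invariant.

By Lemma 4 and compactness, finitely many invariant open sets $O_\alpha$ cover $K$, each with a basis $a_{\alpha1},\dots,a_{\alpha w}$ of $\mathbb R^w$ satisfying (6) for a common $c$. Let $a^*_{\alpha j}$ be the dual bases. Choose smooth invariant functions $\chi_\alpha$, supported in $O_\alpha$, that sum to one on $K$. On $K$ we have

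$$E'-E=\sum_{\alpha,j}a_{\alpha j}\delta_{\alpha j},\qquad\delta_{\alpha j}=\chi_\alpha\,(a_{\alpha j}^*)^T(E'-E).$$

Add these terms to $E$ one at a time. If $E'$ is close enough to $E$, every intermediate map $\tilde E$ differs from $E$ by a map with Lipschitz constant less than $c$ on $K$.

Consider the step from $\tilde E$ to $\tilde E+a\delta$, where $a=a_{\alpha j}$ and $\delta=\delta_{\alpha j}$. If two distinct points of $K$ have the same image under $\pi_a\tilde E$, then by (6) neither lies in $O_\alpha$, so $\delta$ vanishes at both. Hence $\delta=g\circ\pi_a\tilde E$ for an equivariant map $g$, which is continuous because $K$ is compact. Extend $g$ by (F1). The step and its inverse are then performed by

$$Z\mapsto Z\pm a\,g(\pi_aZ).$$

After an orthogonal change of channels these maps are shears, so they are reachable by Lemma 1. This proves the local claim.

Finally, consider $E_t(V)=A(tG)V$ for $0\le t\le1$. For $t>0$ this equals $E(\sqrt t\,V)/\sqrt t$, and $E_0=DE(0)$. Thus $(E_t)$ is a path of embeddings that is continuous in $C^1(K)$, and reachability is locally constant along it. The linear map $E_0$ is reachable, so $E_1=E$ is too. ∎

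*Completion of the proofs of Theorems 1 and 2.* Take $w=\max(3\nu,\mu)$ and pad the target with zero rows. By (F1) and Lemma 3, it is a uniform limit of embeddings on any ball. Proposition 3 gives $w(\nu,\mu)\le\max(3\nu,\mu)$. This completes Theorem 1 and proves sufficiency in Theorem 2. Necessity follows from Theorem 1 when $\mu<\nu$, and from Proposition 2 when $\nu\le\mu<3\nu$. ∎

## D Approximation in Probability and in Distribution

### D.1 Thresholding

**Lemma 5.** *Fix $r>0$. The map that replaces a row $v$ by $0$ if $|v|<r$, and keeps it if $|v|>r$, is reachable on every compact set on which $|v|\ne r$.*

*Proof.* Iterate $\psi_\lambda$ a total of $\lceil e^{\lambda r}\rceil$ times. We use the bounds $\frac12e^{-x}\le1-\sigma(x)\le e^{-x}$ for $x\ge0$. Fix $\eta>0$.

If $|v|\le r-\eta$, the length never increases, and the total scaling factor is at most $\exp(-\frac12e^{\lambda\eta})$.

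If $|v|\ge r+\eta$, the accumulated factor is at least $1-2e^{-\lambda\eta/2}$ for as long as all previous lengths are at least $r+\eta/2$. For large $\lambda$ this factor exceeds $(r+\eta/2)/(r+\eta)$. By induction, the length therefore never falls below $r+\eta/2$.

As $\lambda\to\infty$, the two factors tend uniformly to $0$ and $1$. ∎

### D.2 Approximation in Probability

*Proof of Theorem 3.* Let $\nu\ge4$. It suffices to treat $\mu=\nu$. For smaller $\mu$, pad the target. For larger $\mu$, first write the last $\mu-\nu$ outputs into the spare channels using Lemma 1. We round the input to finitely many orbits and then interpolate.

Call $V$ *generic* if any three of its rows are independent. Choose a compact invariant set $K$ of generic inputs with $\mathbb P(K)>1-\epsilon/2$. Let $\delta>0$ be so small that the closed $\nu\delta$-neighborhood of $K$ consists of generic inputs.

*Rounding one row.* Consider a finite measure on a compact invariant set of generic inputs. Fix a row $v_i$ and an ordered triple of other rows. Let $R(V)\in O(3)$ have as its rows the Gram–Schmidt orthonormalization of the triple. The coordinates $\gamma(V)=v_iR(V)^T$ are invariant.

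By the Vitali covering theorem for Radon measures (Mattila, 1995, Theorem 2.8), finitely many disjoint closed balls $\bar B(c_n,r_n)$, with $r_n<\delta$, contain $\gamma(V)$ outside a set of measure less than $\delta$. Discard that set. What remains is compact and invariant. Choose $r_n'>r_n$ so that the enlarged closed balls are still disjoint.

For each $n$ in turn, subtract $c_nR(V)$ from $v_i$, threshold at radius $r'_n$, and add $c_nR(V)$ back. These operations are reachable by (F1) and Lemmas 1 and 5. Together they move $v_i$ by less than $\delta$ and replace $\gamma(V)$ by the center of its ball.

*Rounding all rows.* Apply this procedure in the following order, pushing the measure forward each time:

1. Round $v_1$ in the frame of $(v_2,v_3,v_4)$.
2. Round $v_2$ in the frame of $(v_1,v_3,v_4)$.
3. Round $v_3$ in the frame of $(v_1,v_2,v_4)$.
4. Round each $v_i$ with $i\ge4$ in the frame of $(v_1,v_2,v_3)$.

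When row $i$ is rounded, the frame coordinates of rows $1,\dots,i-1$ are determined by their Gram matrix. By induction, the Gram matrix of the first $i$ rows then takes finitely many values. We obtain a compact invariant $K'\subset K$ with $\mathbb P(K\setminus K')\le\nu\delta$, and a reachable map $\Phi$ on $K'$ with $\|\Phi(V)-V\|\le\nu\delta$. Its image consists of finitely many distinct generic orbits. Choose representatives $V^1,\dots,V^J$.

*Interpolation.* These representatives have rank 3 and distinct Gram matrices. Hence, for almost every $W\in\mathbb R^{\nu\times\nu}$, the matrices $WV^p$ are generic and their last rows have distinct lengths. Apply such a $W$. Next choose $Y^p$ within $\epsilon/2$ of $F(V^p)$ so that the first rows of the $Y^p$ have distinct lengths and, for each $p$, any three of the $2\nu$ rows of $WV^p$ and $Y^p$ are independent.

Now overwrite rows $1,\dots,\nu$ of $WV^p$ by those of $Y^p$, in order. At each step the other $\nu-1$ rows span $\mathbb R^3$, so they have trivial stabilizer. They lie in different orbits for different $p$, as the last row shows at the first step and the first row shows afterwards. An equivariant function can therefore take any prescribed values at these $J$ points. By (F1) and Lemma 1, one reachable shear performs the step for all $p$.

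The resulting reachable map differs from $F$ on $K'$ by at most $\epsilon/2+\|F(\Phi(V))-F(V)\|$. Taking $\delta$ small proves the first assertion.

*At most three vectors.* Let $\mu=\nu\le3$, so that $\det G>0$ almost surely. For a gated stack of width $\nu$, padded to have square matrices,

$$\det(N(V)V^T)=\det G\,\prod_\ell\det W_\ell\,\prod_\ell\det D_\ell(V).$$

This is everywhere nonnegative or everywhere nonpositive. By passing to a subsequence, the same holds almost surely for any limit in probability. Now let $r$ be a median of $\|V\|$, and take $F(V)=\mathrm{diag}(\|V\|-r,1,\dots,1)V$. Then $\det(F(V)V^T)$ takes each sign with probability $1/2$, so $F$ is not such a limit. ∎

### D.3 Flows

*Proof of Theorem 4.* Let $\mathbb P$ be the standard Gaussian, and suppose first that $\nu\ge4$. Every invariant distribution is a weak limit of finite mixtures of uniform distributions on orbits: approximate it by finitely supported distributions and average over $O(3)$. Consider such a mixture, with weights $q_p$ and orbit representatives $Y^p$.

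Partition $X_\nu$ into spherical shells of probabilities $q_p$. On the $p$th shell put $F(V)=Y^pR(V)$, where $R(V)$ is the frame of the first three rows. Conditionally on the shell, $R(V)$ is Haar distributed, so $F$ pushes $\mathbb P$ to the mixture. The map $F$ is equivariant and continuous on an open invariant set of full measure. By (F1) and Theorem 3, it is a limit in probability of stacks of width $\nu$. Small perturbations make all their matrices invertible, which proves universality.

Now let $\nu\le3$. On the matrices of rank $\nu$, define

$$d\,\mathrm{vol}=\det(VV^T)^{-3/2}\,dV.$$

An invertible $W$ multiplies $dV$ by $|\det W|^3$ and the density by $|\det W|^{-3}$, so it preserves $\mathrm{vol}$. The map $\rho$ multiplies the density by $\prod_i\sigma(|v_i|)^{-3}$. By (3), its Jacobian with respect to $\mathrm{vol}$ is

$$\prod_{i=1}^\nu\Big(1+\frac{|v_i|\,\sigma'(|v_i|)}{\sigma(|v_i|)}\Big)\ge1.$$

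Thus $\mathrm{vol}(N^{-1}S)\le\mathrm{vol}(S)$ for every GVP flow $N$ and every Borel set $S$.

Let $S_\eta$ be the open $\eta$-neighborhood of the orbit $\{VV^T=I\}$. This orbit is a compact null set of full-rank matrices, so $\mathrm{vol}(S_\eta)\to0$ as $\eta\to0$. Since $\mathbb P$ is absolutely continuous with respect to $\mathrm{vol}$, there is an $\eta>0$ such that $\mathbb P(N^{-1}S_\eta)\le1/2$ for every flow $N$. Every weak limit of the pushforwards therefore gives the open set $S_\eta$ mass at most $1/2$. The uniform distribution on the orbit gives it mass 1, and so is not such a limit. ∎
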